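# Tight Lower Bounds for the Parallel Stochastic Newton Method on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the parallel stochastic Newton method (PSN) can lose to parallel coordinate descent. We consider quadratics in $n$ variables whose Hessian has unit diagonal and condition number at most $\kappa$. With $c$ uniformly random blocks of size $\tau$ against $\tau c$ single coordinates, the worst-case ratio of the iteration complexities is $\Theta(\min\{c,\tau,n/\tau,1+\kappa\tau/n\})$. No sampling of $\tau$-sets chosen without knowledge of the Hessian improves this order. In particular, PSN can need order $\kappa^{3/2}$ iterations where order $\kappa$ suffice for coordinate descent.

We then allow arbitrary linear combinations of all computed Newton directions, with fresh blocks in each round. For the worst block size and large dimension, order $\kappa^{3/4}$ rounds are still needed, and order $\kappa$ with contiguous blocks. Both orders are attained given enough processors. Finally, if each sampled coordinate is replaced by a random signed sum of two coordinates, the loss is bounded by an absolute constant.

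## 1 Introduction

This work studies the limits of the parallel stochastic Newton method of Mutný and Richtárik [1]. In that method, each of $c$ processors takes a Newton step in a random block of $\tau$ coordinates, and the steps are summed and damped.

On one processor, the rate of the block Newton step is always at least that of a coordinate descent step on the same coordinates [2]. The comparison in [1] suggests that PSN keeps this advantage over the parallel coordinate descent method (PCDM) [3]. We show that PSN can instead be polynomially slower, and we find the exact order of the loss.

The cause is interference between processors. A block containing two strongly correlated coordinates can move along their nearly cancelling combination. Many different pairs may expose almost the same direction in the geometry of the Hessian. The processors then repeat one correction, and their sum must be heavily damped.

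For quadratics, Richtárik and Takáč [4] express the parallel rate through the extreme eigenvalues of an expected projection. They raise the design of samplings that make this matrix well conditioned. Tu et al. [5] and Mendler-Dünner and Lucchi [6] compare random and fixed blocks through its smallest eigenvalue. Garg and Dereziński [7] prove minibatch momentum rates in terms of that eigenvalue. Dereziński and Rebrova [8] estimate the whole spectrum, under concentration hypotheses that sketches with one or two nonzeros per direction do not meet with dimension-free constants.

The closest negative result we know is due to Jambulapati et al. [9], who show that Jacobi scaling can square a condition number. We borrow their device of joining a matrix with a large outlying eigenvalue to one with a small outlying eigenvalue. Our example for contiguous blocks adapts theirs. Uniformly random blocks need a different construction and have a different exponent.

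### 1.1 Contributions

The main contribution is a *tight comparison of PSN with coordinate descent* on quadratics, in all four parameters $n,\tau,c,\kappa$ (Theorem 1). We also prove *lower bounds for every linear aggregation rule with scalar weights*, including momentum and subspace minimization (Theorem 2).

The table lists worst-case numbers of rounds over all dimensions, block sizes and unit-diagonal Hessians with condition number at most $\kappa$. It assumes sufficiently many processors and omits the factor $\log(1/\epsilon)$. The first row is classical.

| Steps | Fixed damping | Best aggregation |
|---|---|---|
| single coordinates | $O(\kappa)$ | $O(\kappa^{1/2})$ |
| Newton, uniformly random blocks | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{3/4})$ |
| Newton, contiguous blocks | $\Theta(\kappa^{2})$ | $\Theta(\kappa)$ |

Lastly, with *two coordinates per direction* the complexity of PSN is at most an absolute constant times that of coordinate descent (Theorem 3). We have not optimized the constants.

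### 1.2 Notation

**Vectors and matrices.** We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean or spectral norm. The notation $\mathbb E[X;\mathcal E]$ means the expectation of $X$ times the indicator of the event $\mathcal E$.

**Sampled matrices.** For $S\subseteq[n]$, the matrix $\mathbf M_S$ keeps the entries of $\mathbf M$ in $S\times S$ and is zero elsewhere. The matrix $(\mathbf M_S)^{-1}$ inverts this submatrix in place, and is zero if $S=\emptyset$. Throughout, $p=\tau/n$.

## 2 Main Assumptions and Samplings

### 2.1 Assumptions

**Assumption 1.** The objective is $f(x)=\frac12x^\top\mathbf Mx$, where $\mathbf M\succ0$ has unit diagonal.

Every strongly convex quadratic takes this form, up to a constant, after a translation and a diagonal scaling. Block Newton steps are invariant under both. We write $\mu\le1\le L$ for the extreme eigenvalues of $\mathbf M$. The class $\mathcal M(n,\kappa)$ consists of all such $n\times n$ matrices with $L/\mu\le\kappa$.

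### 2.2 Samplings

A *sampling* $\hat S$ is a random subset of $[n]$. It is *proper* if it contains each coordinate with positive probability. The first three schemes below appear in [1].

**Definition 1.**

1. The *$\tau$-nice* sampling is a uniformly random set of size $\tau$.
2. The *$\tau$-list* sampling is a uniformly random cyclic interval of length $\tau$.
3. The *non-overlapping* sampling is a uniformly random $c$-tuple of disjoint sets of size $\tau$.
4. The *$\tau$-pair* sampling is an $n\times\tau$ matrix $\mathbf U$ with independent columns $\pm e_i\pm e_j$. All indices and signs are independent and uniform. For this sampling, $(\mathbf M_{\hat S})^{-1}$ stands for $\mathbf U(\mathbf U^\top\mathbf M\mathbf U)^\dagger\mathbf U^\top$.

A $\tau$-pair step minimizes $f$ along the range of $\mathbf U$. It reads at most $2\tau$ partial derivatives and solves a system of order $\tau$.

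**Assumption 2.** Samples in different rounds are independent. Except for the non-overlapping sampling, the $c$ samples within a round are independent as well.

## 3 The Algorithms

### 3.1 PSN and coordinate descent

PSN iterates
$$x^{k+1}=x^k-\frac1b\sum_{i=1}^c(\mathbf M_{S_i^k})^{-1}\nabla f(x^k).$$
Define
$$\mathbf H=\mathbb E[(\mathbf M_{\hat S})^{-1}],\qquad \mathbf W=\mathbf M^{1/2}\mathbf H\mathbf M^{1/2},$$
$$\sigma_1=\lambda_{\min}(\mathbf W),\qquad\theta=\lambda_{\max}(\mathbf W),\qquad\zeta=\theta/\sigma_1.$$
The matrix $\mathbf W$ is an average of orthogonal projections, so $\theta\le1$.

We recall two facts from [1, 4]. First, take $b=1+(c-1)\theta$ and $y=\mathbf M^{1/2}x^k$. For independent samples,
$$2\,\mathbb E[f(x^{k+1})\mid x^k]=\|y\|^2-\frac{2c}b\,y^\top\mathbf Wy+\frac{c\,y^\top\mathbf Wy+c(c-1)\|\mathbf Wy\|^2}{b^2}\le\|y\|^2-\frac cb\,y^\top\mathbf Wy.$$
Hence $\mathbb Ef(x^k)\le(1-1/T_{\rm PSN})^kf(x^0)$, with complexity
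$$T_{\rm PSN}=\frac{1+(c-1)\theta}{c\,\sigma_1}\ge\zeta.$$

Second, $\mathbb E[\mathbf M^{1/2}x^k]=(\mathbf I-\frac cb\mathbf W)^k\mathbf M^{1/2}x^0$. Apply Jensen's inequality to the two extreme eigenvectors. For *every* $c$ and every fixed $b$, some $x^0\ne0$ then satisfies
$$\mathbb Ef(x^k)\ge\Big(\frac{\zeta-1}{\zeta+1}\Big)^{2k}f(x^0)\quad\text{for all }k.\tag{1}$$
A lower bound on $\zeta$ therefore limits the method itself, however $b$ is tuned.

As in [1], we give coordinate descent $\tau c$ coordinates per iteration. Its standard complexity is
$$T_{\rm CD}=\frac{1+pcL}{pc\mu}=\frac1{pc\mu}+\frac L\mu.$$
For PCDM with the $\tau c$-nice sampling, this follows from $\mathbb E[\mathbf M_{\hat S}]\preceq pc(1+pcL)\mathbf I$ and [2, Theorem 1]. One may also draw the $\tau c$ coordinates independently, which permits $\tau c>n$. The first fact, with $\mathbf W=\mathbf M/n$, then gives complexity at most $T_{\rm CD}$.

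### 3.2 Arbitrary aggregation

**Definition 2.** A *span method with $K$ rounds* computes
$$h_i^k=(\mathbf M_{S_i^k})^{-1}\nabla f(y_i^k),\qquad y_i^k\in x^0+\operatorname{span}\{h_j^l:l<k,\ j\in[c]\},$$
for $k=0,\dots,K-1$ and $i\in[c]$. Its output is $x^0$ plus a linear combination of all the $h_i^k$.

The coefficients may depend on $\mathbf M$, on the solution and on all samples. The definition covers PSN, line search, momentum and multipreconditioned conjugate gradients [10] with redrawn blocks. It does not cover methods that add plain gradient steps or choose to revisit a block.

### 3.3 Main results

**Theorem 1.** *Let $1\le\tau\le n$, $c\ge1$, $\kappa\ge1$ and*
$$R=\min\Big\{c,\ \tau,\ \frac n\tau,\ 1+\frac{\kappa\tau}n\Big\}.$$

*(a) For the $\tau$-nice sampling, $T_{\rm PSN}\le16R\,T_{\rm CD}$ for every $\mathbf M\in\mathcal M(n,\kappa)$.*

*(b) For every proper sampling with $|\hat S|=\tau$, some $\mathbf M\in\mathcal M(n,\kappa)$ has $T_{\rm PSN}\ge R\,T_{\rm CD}/400$. If $R\ge16$, this matrix satisfies*
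$$\zeta\ge\kappa R/240,\qquad T_{\rm CD}\le3\kappa/2.$$

Letting $c\to\infty$ in (a) gives, for the nice sampling,
$$\zeta\le16\kappa\min\{1/p,\,1+p\kappa\}\le32\kappa^{3/2}.\tag{2}$$
Conversely, take $n=\kappa=\tau^2$ and $c=\tau\ge16$. Then (b) gives $\zeta\ge\kappa^{3/2}/240$ and $T_{\rm CD}\le3\kappa/2$. By (1), PSN is slower by a factor of order $\sqrt n$ for every $b$.

For $Z>1$, put $r(Z)=(\sqrt Z-1)/(\sqrt Z+1)$.

**Theorem 2.** *Fix integers $s\ge8$ and $c,K\ge1$, and reals $\kappa\ge100$ and $\delta\in(0,1)$. Let $n=s\tau$, and consider either of the following settings.*

*(a) The sampling is $\tau$-nice, or non-overlapping with $c\le s$. The block size $\tau$ is sufficiently large in terms of $s,c,K,\kappa,\delta$, and $Z=\kappa\min\{s,1+\kappa/s\}/48$.*

*(b) The sampling is $\tau$-list, $\tau\ge3cK^2/\delta$, and $Z=\kappa\min\{s,\kappa\}/12$.*

*There are $\mathbf M\in\mathcal M(n,\kappa)$ and $x^0\ne0$ such that, with probability at least $1-\delta$, the output $x$ of every span method with $K$ rounds satisfies*
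$$f(x)\ge\tfrac12\,r(Z)^{2K}f(x^0).$$

*Conversely, for the nice and list samplings with $c\ge s\kappa$, and for every $\tau$, $\mathbf M\in\mathcal M(n,\kappa)$ and $x^0$, some span method achieves*
$$\mathbb Ef(x)\le2\Big(1-\frac1{60\sqrt Z}\Big)^Kf(x^0).$$

With enough processors, the worst-case number of rounds is thus $\Theta(\sqrt Z\log(1/\epsilon))$. The choice $s=\lceil\sqrt\kappa\rceil$ in (a) gives $\sqrt Z=\Theta(\kappa^{3/4})$. The choice $s=\lceil\kappa\rceil$ in (b) gives $\sqrt Z=\Theta(\kappa)$. By comparison, $s$ processors can compute a full gradient, and conjugate gradients then needs $O(\sqrt\kappa\log(1/\epsilon))$ rounds.

**Theorem 3.** *For the $\tau$-pair sampling and every $\mathbf M\succ0$ with unit diagonal,*
$$\sigma_1\ge\frac{p\mu}{2+pL},\qquad\theta\le9000\,pL.$$
*Consequently, $T_{\rm PSN}\le27000\,T_{\rm CD}$ for all $n$, $\tau$ and $c$.*

Theorem 1 is proved in Sections 4 and 5. Theorems 2 and 3 are proved in the appendices.

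## 4 Complexity Analysis

### 4.1 Sampling lemmas

**Lemma 1.** *Let $g\in\mathbb R^n$. Let $h$ be a random vector, not almost surely zero, that is supported in $\hat S$ (for the pair sampling, that lies in the range of $\mathbf U$). Then*
$$g^\top\mathbf Hg\ge\frac{(\mathbb E[g^\top h])^2}{\mathbb E[h^\top\mathbf Mh]}.$$

*Proof.* The number $g^\top(\mathbf M_{\hat S})^{-1}g$ is the maximum of $2g^\top v-v^\top\mathbf Mv$ over the sampled subspace. Put $v=\alpha h$, take expectations and maximize over $\alpha\in\mathbb R$. ∎

Under the $\tau$-nice sampling, any $j$ given coordinates are all selected with probability $p_j=\prod_{i<j}\frac{\tau-i}{n-i}$, where $p_j=0$ for $j>\tau$. These numbers satisfy
$$p_j\le p^j,\qquad p_3\le p\,p_2,\qquad p_4\le p_2^2,\qquad p_2\ge p^2/2\ \text{ if }\tau\ge2.\tag{3}$$

The next lemma is a special case of [2, Lemma 2].

**Lemma 2.** *For the $\tau$-nice sampling, $\sigma_1\ge p\mu/(1+pL)$.*

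*Proof.* We have $\mathbb E[\mathbf M_{\hat S}]=p_2\mathbf M+(p-p_2)\mathbf I\preceq p(1+pL)\mathbf I$. Lemma 1 with $h=\mathbf I_{\hat S}\,g$ gives $\mathbf H\succeq\frac p{1+pL}\mathbf I$. ∎

### 4.2 Parallelization parameters

For both the nice and the list sampling, $(p/L)\mathbf I\preceq\mathbf H\preceq(p/\mu)\mathbf I$. On $\mathcal M(n,\kappa)$ this gives
$$\sigma_1\ge p/\kappa,\qquad\theta\le\min\{1,p\kappa\}.\tag{4}$$
For list samplings, the bound $\theta\le p\kappa$ is Proposition 1 of [1]. For nice samplings, $\kappa$ enters only at second order in $p$.

**Proposition 1.** *For the $\tau$-nice sampling and $\mathbf M\in\mathcal M(n,\kappa)$ with $pL\le1$,*
$$\theta\le pL\,\min\{6\tau,\ 2+8p\kappa\}.$$

*Proof.* Let $\mathbf F=\mathbf M-\mathbf I$. This matrix has zero diagonal, $\|\mathbf F\|\le L$ and $(\mathbf F^2)_{ii}=(\mathbf M^2)_{ii}-1\le L$.

If $\|\mathbf F_{\hat S}\|\le\frac12$, then $(\mathbf M_{\hat S})^{-1}\preceq2\mathbf I_{\hat S}$. By Markov's inequality, the opposite event has probability at most
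$$4\,\mathbb E\|\mathbf F_{\hat S}\|_{\rm F}^2=4p_2\operatorname{tr}\mathbf F^2\le4\tau pL.$$
On that event we bound the projection $\mathbf M^{1/2}(\mathbf M_{\hat S})^{-1}\mathbf M^{1/2}$ by $\mathbf I$. Thus $\theta\le2pL+4\tau pL\le6\tau pL$.

For the second bound, note that $1/t\le2+4(t-1)^2/\mu$ for $t\ge\mu$. The first term suffices when $t\ge\frac12$, and the second suffices otherwise. Therefore
$$(\mathbf M_{\hat S})^{-1}\preceq2\mathbf I_{\hat S}+\frac4\mu(\mathbf F_{\hat S})^2.$$
Each nonzero term in an off-diagonal entry of $(\mathbf F_{\hat S})^2$ involves three distinct indices. Each nonzero term in a diagonal entry involves two. Hence
$$\mathbb E[(\mathbf F_{\hat S})^2]=p_3\mathbf F^2+(p_2-p_3)\operatorname{Diag}(\mathbf F^2)\preceq(p^3L^2+p^2L)\mathbf I\preceq2p^2L\,\mathbf I.$$
It follows that $\mathbf H\preceq p(2+8p\kappa)\mathbf I$. Finally, $\theta\le L\|\mathbf H\|$. ∎

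## 5 Analysis of Special Matrices and Comparison with PCDM

The $\rho$-matrix of [1] has unit diagonal and all other entries equal to $\rho>0$. We use two relatives of it as diagonal blocks of $\mathbf M$.

For a diagonal block $\mathbf N$, let $S$ be the part of the sample that falls in it, and put
$$t(\mathbf N)=\frac{\mathbb E[\mathbf 1^\top(\mathbf N_S)^{-1}\mathbf 1]}{\mathbf 1^\top\mathbf N^{-1}\mathbf 1}.$$
When $\mathbf M$ is block diagonal, this is a Rayleigh quotient of $\mathbf W$, so $\sigma_1\le t(\mathbf N)\le\theta$.

### 5.1 Clustered $\rho$-matrix analysis

**Definition 3.** Let $m,d\ge1$ be integers, $0<\nu\le\frac12$ and $\rho=1/(2d)$. Split $2md$ coordinates into $d$ clusters of size $2m$. Let $w_\ell$ equal $+1$ on one half of cluster $\ell$, $-1$ on the other half, and $0$ elsewhere. The *clustered $\rho$-matrix* is
$$\mathbf A=\nu\mathbf I+(1-\nu-\rho)\sum_{\ell=1}^dw_\ell w_\ell^\top+\rho\,\mathbf 1\mathbf 1^\top.$$

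It has unit diagonal. Its eigenvalue is $\nu+2m(1-\nu-\rho)$ on each $w_\ell$, $\nu+m$ on $\mathbf 1$, and $\nu$ on their orthogonal complement. The spectrum therefore lies in $[\nu,2m]$.

**Proposition 2.** *Suppose that any $j$ given coordinates lie in $S$ with probability $p_j$, where $p_2>0$, $p_3\le p\,p_2$, $p_4\le p_2^2$ and $mp\le1$. Then, with $z=dm^2p_2$,*
$$t(\mathbf A)\ge\frac z{z+3+2d\nu}.$$

*Proof.* Let $X_\ell$ and $Y_\ell$ count the sampled coordinates in the positive and negative halves of cluster $\ell$. Let $h$ equal $Y_\ell$ on the sampled positive coordinates, $X_\ell$ on the sampled negative ones, and $0$ outside $S$. With $V=\sum_\ell X_\ell Y_\ell$,
$$w_\ell^\top h=0,\qquad\mathbf 1^\top h=2V,\qquad\|h\|^2=\sum_\ell X_\ell Y_\ell(X_\ell+Y_\ell).$$
We have $\mathbb EV=z$. Also $\mathbb E[X_\ell^2Y_\ell]\le m^2p_2+m^3p_3\le2m^2p_2$, so $\mathbb E\|h\|^2\le4z$.

The variable $V$ counts how many of $dm^2$ specified pairs lie in $S$. Each pair shares a coordinate with fewer than $2m$ others. Thus
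$$\mathbb EV^2\le dm^2(p_2+2mp_3+dm^2p_4)\le z(3+z).$$
Since $h^\top\mathbf Ah=\nu\|h\|^2+4\rho V^2$, Lemma 1 gives
$$\mathbb E[\mathbf 1^\top(\mathbf A_S)^{-1}\mathbf 1]\ge\frac z{\nu+\rho(3+z)}.$$
It remains to divide by $\mathbf 1^\top\mathbf A^{-1}\mathbf 1=2md/(\nu+m)\le1/\rho$. ∎

### 5.2 Negative $\rho$-matrix analysis

**Definition 4.** For $n_1\ge2$ and $0<\nu\le\frac12$, the *negative $\rho$-matrix* of order $n_1$ is
$$\mathbf B=(1+\varepsilon)\mathbf I-\varepsilon\mathbf 1\mathbf 1^\top,\qquad\varepsilon=\frac{1-\nu}{n_1-1}.$$

It has unit diagonal. Its eigenvalue is $\nu$ on $\mathbf 1$ and $1+\varepsilon\le2$ on the orthogonal complement.

**Proposition 3.** *If each coordinate lies in $S$ with probability $p$, then*
$$t(\mathbf B)\le2p\nu+\mathbb P(|S|>n_1/2).$$

*Proof.* If $|S|=j\le n_1/2$, then $\mathbf 1^\top(\mathbf B_S)^{-1}\mathbf 1=j/(1-(j-1)\varepsilon)\le2j$. For every $S$, this quantity is at most $\mathbf 1^\top\mathbf B^{-1}\mathbf 1=n_1/\nu$. Take expectations and use $\mathbb E|S|=pn_1$. ∎

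### 5.3 Comparison of PSN with PCDM

*Proof of Theorem 1(a).* By Lemma 2,
$$\frac{T_{\rm PSN}}{T_{\rm CD}}\le(1+pL)\,\frac{1+(c-1)\theta}{1+pcL}.\tag{5}$$
If $pL\ge1$, the right side is at most $2$, because $\theta\le1$. Otherwise it is at most $2\min\{c,\max\{1,\theta/(pL)\}\}$. Proposition 1 and $\theta\le1\le L$ give
$$\frac\theta{pL}\le\min\{1/p,\ 6\tau,\ 8(1+p\kappa)\}.$$
The ratio is therefore at most $16R$. ∎

*Proof of Theorem 1(b).* If $R<16$, take $\mathbf M=\mathbf I$. Since $\operatorname{tr}\mathbf W=\tau$, we have $\sigma_1\le p\le\theta$. Hence $T_{\rm PSN}\ge\max\{1,1/(pc)\}\ge T_{\rm CD}/2$, which suffices.

Now let $R\ge16$, and consider the nice sampling first. Set
$$m=\Big\lceil\frac1{pR}\Big\rceil,\qquad\nu=\frac{2m}\kappa,\qquad d=\Big\lfloor\frac n{4m}\Big\rfloor.$$
The definition of $R$ gives $pR\le1$, $\tau\ge R$ and $p\kappa\ge15R/16$. Consequently,
$$\frac1R\le pm\le\frac2R,\qquad\nu\le\frac4{Rp\kappa}<\frac12,\qquad m\le\frac n{128},\qquad d\ge\frac n{8m}.$$

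Let $\mathbf M=\mathbf A\oplus\mathbf B$, where $\mathbf B$ has order $n_1=n-2md\ge n/2\ge2\tau$. The spectrum lies in $[\nu,2m]$, so $\mathbf M\in\mathcal M(n,\kappa)$. Since $pmc\ge c/R\ge1$,
$$T_{\rm CD}\le\frac\kappa{2pmc}+\kappa\le\frac{3\kappa}2.$$
Proposition 3 gives $\sigma_1\le2p\nu=4pm/\kappa$. Proposition 2 and (3) give
$$\frac{pm}\theta\le pm\Big(1+\frac{6+4d\nu}{dm^2p^2}\Big)\le pm+\frac{48}\tau+\frac8{p\kappa}\le\frac{60}R.$$
Therefore $\zeta\ge\kappa R/240$, and $T_{\rm PSN}\ge\zeta\ge R\,T_{\rm CD}/360$.

Finally, let $\hat S$ be any proper sampling of size $\tau$. For a permutation $\pi$ of $[n]$, let $\mathbf W_\pi$ be the expected projection for this $\mathbf M$ and the sampling $\pi(\hat S)$. The average of the $\mathbf W_\pi$ is the matrix $\mathbf W$ of the nice sampling.

Since $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave, the average of $\lambda_{\max}(\mathbf W_\pi)-\zeta\lambda_{\min}(\mathbf W_\pi)$ is nonnegative. So some $\mathbf W_\pi$ has condition number at least $\zeta$. Using $\pi(\hat S)$ on $\mathbf M$ is equivalent to using $\hat S$ on a symmetric permutation of $\mathbf M$, which has the same $T_{\rm CD}$. ∎

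## 6 Conclusion

On quadratics, block Newton steps can interfere much more than coordinate steps on the same number of variables. We found the worst-case cost of this interference up to absolute constants. With fixed damping, no Hessian-independent sampling of $\tau$-sets avoids it. With fresh nice or list blocks in large dimension, no linear aggregation with scalar weights avoids it either. Directions built from two random coordinates reduce the loss to a constant factor.

We do not know whether Theorem 2(a) holds for adaptive coefficients in polynomial dimension, or for methods that may revisit blocks.

## A Proof of Theorem 2

Throughout, $p=1/s$ and $\nu=2/\kappa$. We use a classical property of Chebyshev points; see [11].

**Lemma 3.** *Let $a>0$, $Z>1$ and $K\ge1$. There are $t_0,\dots,t_K\in[a,Za]$ and positive weights $\omega_j$ summing to one such that*
$$\sum_j\omega_j\,q(t_j)^2\ge r(Z)^{2K}$$
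*for every polynomial $q$ of degree at most $K$ with $q(0)=1$.*

*Proof.* Let $C$ be the Chebyshev polynomial of degree $K$ on $[a,Za]$. Let $t_j$ be its extremal points, with Lagrange basis $\ell_j$. Both $C(t_j)=\pm1$ and $\ell_j(0)$ alternate in sign, so
$$\Lambda:=\sum_j|\ell_j(0)|=|C(0)|=\tfrac12\big(r(Z)^K+r(Z)^{-K}\big)\le r(Z)^{-K}.$$
Put $\omega_j=|\ell_j(0)|/\Lambda$. Then $1=\sum_j\ell_j(0)q(t_j)\le\Lambda\big(\sum_j\omega_jq(t_j)^2\big)^{1/2}$. ∎

### A.1 Nice and non-overlapping samplings

**A family of blocks.** Take $m=1$ and $d=\lceil3/\nu\rceil$, so that the clusters of $\mathbf A$ are pairs. Let $\mathcal G$ be the set of symmetric matrices of order $2d$ that have unit diagonal, have spectrum in $[\nu,2]$, and are invariant under all permutations preserving the pairing. This set is convex. It contains $\mathbf I$, $\mathbf A$ and the matrix $\mathbf B$ of order $2d$.

Compute $t(\mathbf N)$ for the set $S$ that contains each coordinate independently with probability $p$. The permutations act transitively, so $\mathbf 1$ is an eigenvector of both $\mathbf N$ and $\mathbb E[(\mathbf N_S)^{-1}]$. Hence
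$$\mathbb E[(\mathbf N_S)^{-1}]\,\mathbf N\mathbf 1=t(\mathbf N)\mathbf 1\qquad(\mathbf N\in\mathcal G).\tag{6}$$

We have $t(\mathbf I)=p$. Propositions 2 and 3, together with $p\le\frac18$ and $2^{-d}\le\nu$, give
$$t(\mathbf A)\ge\frac{p^2}{p^2+3\nu}\ge\frac{\min\{1,p^2\kappa\}}7,\qquad t(\mathbf B)\le2p\nu+4^dp^{d+1}\le\frac{6p}\kappa=:a.$$
Since $\max\{1,x/7\}\ge(1+x)/8$,
$$\max\{t(\mathbf I),t(\mathbf A)\}\ge\frac p8\big(1+\min\{s,\kappa/s\}\big)\ge Za.$$
By continuity, $t$ takes every value in $[a,Za]$ on $\mathcal G$. Choose $\mathbf N_j\in\mathcal G$ with $t(\mathbf N_j)=t_j$, where the $t_j$ come from Lemma 3.

**The instance.** Let $J=\lfloor n/(2d(K+1))\rfloor$. Let $\mathbf M$ be the direct sum of $J$ copies of each $\mathbf N_j$, padded with an identity matrix. Then $\mathbf M\in\mathcal M(n,\kappa)$.

On each copy of $\mathbf N_j$ put $x^0=\xi_j\mathbf 1$, where $\xi_j^2\,\mathbf 1^\top\mathbf N_j\mathbf 1=\omega_j$. On the padding put $x^0=0$. Thus $2f(x^0)=J$.

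**The good event.** The *pattern* of a copy lists its intersections with the $cK$ sampled sets. The number of possible patterns is finite and does not depend on $\tau$.

As $\tau\to\infty$, the memberships of finitely many distinct coordinates become independent. The joint law of the patterns of two distinct copies is the same for every two copies, and it converges to a product law $\mathcal P\otimes\mathcal P$. For both samplings, the rounds are independent under $\mathcal P$, and each single set has the law of $S$ in (6).

By Chebyshev's inequality, the frequency of each pattern $\pi$ among the copies of $\mathbf N_j$ converges in probability to $\mathcal P(\pi)$. For large $\tau$, the following therefore holds with probability at least $1-\delta$:
$$\text{for all $j$ and $\pi$, at least $J\,\mathcal P(\pi)/2$ copies of $\mathbf N_j$ have pattern $\pi$.}\tag{7}$$

**Arbitrary coefficients.** Fix samples satisfying (7) and any run of a span method on them. Regard the coefficients of this run as fixed numbers.

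Let $X_j(\pi)$ be the output obtained with these coefficients on the matrix $\mathbf N_j$, from the point $\xi_j\mathbf 1$, using the sets in $\pi$. Because $\mathbf M$ is block diagonal, the actual output $x$ equals $X_j(\pi)$ on every copy of $\mathbf N_j$ with pattern $\pi$.

Now draw $\pi$ from $\mathcal P$, keeping the coefficients fixed. Each set in round $k$ is independent of its query point, so
$$\mathbb E_{\mathcal P}[h_i^k]=\mathbb E[((\mathbf N_j)_S)^{-1}]\,\mathbf N_j\,\mathbb E_{\mathcal P}[y_i^k].$$
Induction with (6) gives $\mathbb E_{\mathcal P}[X_j]=q(t_j)\,\xi_j\mathbf 1$. The polynomial $q$ has degree at most $K$, satisfies $q(0)=1$ and does not depend on $j$. By (7), Jensen's inequality and Lemma 3,
$$2f(x)\ge\frac J2\sum_j\mathbb E_{\mathcal P}[X_j^\top\mathbf N_jX_j]\ge\frac J2\sum_j\omega_jq(t_j)^2\ge\frac J2\,r(Z)^{2K}.$$
The event (7) does not involve the coefficients, so the bound holds for all runs simultaneously. ∎

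**Remark 1.** If the coefficients are fixed before sampling, as in a momentum schedule, one copy of each $\mathbf N_j$ suffices. Define $t(\mathbf N)$ by the actual sampling. By (3), the bound on $t(\mathbf B)$ is unchanged, and the bound on $t(\mathbf A)$ loses at most a factor two. The last step then gives $\mathbb Ef(x)\ge r(Z/2)^{2K}f(x^0)$ whenever $\tau\ge2$ and $n\ge(3\kappa+2)(K+1)$, regardless of $c$.

### A.2 List sampling

**A family of blocks.** Group $2s$ coordinates into $s$ pairs. For $\alpha,\beta\in[\nu,1]$, put $\chi=(\alpha+(s-1)\beta)/s$. Let $\mathbf N$ be the symmetric matrix with eigenvalue

- $\alpha$ on $\mathbf 1$;
- $\beta$ on the vectors that are constant on pairs and orthogonal to $\mathbf 1$;
- $2-\chi$ on the vectors that sum to zero on each pair.

Its diagonal entries equal $\chi/2+(2-\chi)/2=1$, and its spectrum lies in $[\nu,2]$.

Identify a vector that is constant on pairs with its values $z\in\mathbb R^s$. On such vectors, $\mathbf N$ acts as $\beta\mathbf I+(\alpha-\beta)\mathbf 1\mathbf 1^\top/s$, a matrix with diagonal $\chi$. The Newton direction of pair $\ell$ is again constant on pairs. It equals $e_\ell e_\ell^\top\mathbf C(t)z$, where
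$$t=\frac\alpha\chi,\qquad\mathbf C(t)=\mathbf I+\frac{t-1}{s-1}(\mathbf 1\mathbf 1^\top-\mathbf I).$$
The matrix $\mathbf C(t)$ is affine in $t$, and $\mathbf C(0)\mathbf 1=0$.

At $(\alpha,\beta)=(\nu,1)$ we have $t\le4/\kappa=:a$. At $(1,\nu)$ we have $t\ge\min\{s,\kappa\}/3=Za$. By continuity, we can choose $\mathbf N_0,\dots,\mathbf N_K$ whose parameters are the points $t_j$ of Lemma 3.

**The instance.** Since $\tau>3K^2$, we have $\tau\ge2K+2$. Place the $\ell$-th pairs of all the $\mathbf N_j$ on the $2K+2$ consecutive coordinates starting at $(\ell-1)\tau+1$. Call this set group $\ell$. Pad with the identity and choose $x^0$ as in A.1, so that $2f(x^0)=1$.

A random interval of length $\tau$ splits a group with probability $(2K+1)/\tau$. Otherwise it contains exactly one group and misses the rest. With probability at least $1-cK(2K+1)/\tau\ge1-\delta$, no sampled interval splits a group.

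**Arbitrary coefficients.** On this event, all the $\mathbf N_j$ see the same sequence of pair indices. Fix the coefficients of a run. By induction, the output on $\mathbf N_j$ is $\xi_jz(t_j)$, where $z(t)$ is a vector polynomial of degree at most $K$ that does not depend on $j$.

All directions vanish at $t=0$, so $z(0)=\mathbf 1$. Put $q(t)=\mathbf 1^\top z(t)/s$. Keeping only the component along the eigenvector $\mathbf 1$ in each block gives
$$2f(x)\ge\sum_j\omega_jq(t_j)^2\ge r(Z)^{2K}.\qquad∎$$

**Remark 2.** Take $K=1$, so that the two parameters are $a$ and $Za$. When $S$ is one pair, $\mathbf 1^\top(\mathbf N_S)^{-1}\mathbf 1=2/\chi$, while $\mathbf 1^\top\mathbf N^{-1}\mathbf 1=2s/\alpha$. The two corresponding Rayleigh quotients of $\mathbf W$ therefore tend to $a/s$ and $Za/s$ as $\tau\to\infty$. Hence $\liminf\zeta\ge Z$. With (1) and (4), this gives the entry $\Theta(\kappa^2)$ in the table.

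### A.3 The matching upper bound

We use the standard analysis of Nesterov's method under a strong growth condition; compare [12]. Let $\|x\|_*^2=x^\top\mathbf H^{-1}x$, so that $\sigma_1\|x\|_*^2\le2f(x)\le\theta\|x\|_*^2$.

At a point $y$, put $g=\nabla f(y)$ and $\Gamma=g^\top\mathbf Hg$. Let $u$ be the average of the $c$ Newton directions. By (4), $c\sigma_1\ge1$. Since $(\mathbf M_S)^{-1}\mathbf M(\mathbf M_S)^{-1}=(\mathbf M_S)^{-1}$,
$$\mathbb Eu=\mathbf Hg,\qquad\mathbb E\|u\|_*^2\le\Gamma+\frac\Gamma{c\sigma_1}\le2\Gamma.$$

Let $\gamma=1/(2\sqrt\zeta)$. Start from $x=v=x^0$ and iterate
$$y=\frac{x+\gamma v}{1+\gamma},\qquad x^+=y-\frac u{2\theta},\qquad v^+=(1-\gamma)v+\gamma y-\frac\gamma{\sigma_1}u.$$
This is a span method, and $\mathbb Ef(x^+)\le f(y)-\Gamma/(4\theta)$. Using $\gamma(v-y)=y-x$, we also obtain
$$\frac{\sigma_1}2\mathbb E\|v^+\|_*^2\le\frac{\sigma_1}2\big((1-\gamma)\|v\|_*^2+\gamma\|y\|_*^2\big)-\gamma g^\top y-(1-\gamma)g^\top(y-x)+\frac\Gamma{4\theta}.$$

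Add the two bounds, and use $g^\top y\ge f(y)+\frac{\sigma_1}2\|y\|_*^2$ and $g^\top(y-x)\ge f(y)-f(x)$. The quantity $f(x)+\frac{\sigma_1}2\|v\|_*^2$ then contracts in expectation by the factor $1-\gamma$. Its initial value is at most $2f(x^0)$.

By (2), $\zeta\le768Z$ for the nice sampling. By (4), $\zeta\le12Z$ for the list sampling. In both cases $\gamma\ge1/(60\sqrt Z)$. ∎

## B Proof of Theorem 3

**The smallest eigenvalue.** A column $u$ of $\mathbf U$ satisfies $\mathbb E[uu^\top]=(2/n)\mathbf I$ and $u^\top\mathbf Mu\le4$. For $h=\mathbf U\mathbf U^\top g$, independence of the columns gives
$$\mathbb Eh=2pg,\qquad\mathbb E[h^\top\mathbf Mh]\le(4p^2L+8p)\|g\|^2.$$
Lemma 1 yields $\mathbf H\succeq\frac p{2+pL}\mathbf I$, which proves the bound on $\sigma_1$.

**A potential.** To bound $\theta$, we add the columns one at a time and track how close their span comes to a random coordinate.

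Put $\eta=L/n\le1$. Let $a=\pm\mathbf M^{1/2}e_i$, with uniform sign and index. Then $\|a\|=1$ and $\mathbb E[aa^\top]\preceq\eta\mathbf I$. Each column of $\mathbf M^{1/2}\mathbf U$ is a sum of two independent copies of $a$.

Let $\mathbf Q_k$ project onto the orthogonal complement of the first $k$ columns. Then $\mathbf W=\mathbb E[\mathbf I-\mathbf Q_\tau]$. Define
$$\varphi(v)=\min\{\|v\|^{-4},\,1/\eta\},\qquad\Phi_k=\mathbb E_a[\varphi(\mathbf Q_ka)],$$
where $a$ is independent of $\mathbf U$. We have $\Phi_0=1$, and $\Phi_k$ is nondecreasing.

**Lemma 4.** *Condition on the first $k$ columns, and suppose $\Phi_k\le2$. Then for every unit vector $y$,*
$$\mathbb E[y^\top(\mathbf Q_k-\mathbf Q_{k+1})y]\le76\eta,\qquad\mathbb E[\min\{1,\Phi_{k+1}-\Phi_k\}]\le8868\eta.$$

*Proof.* Let $v_0,v_1,v_2$ be independent copies of $v=\mathbf Q_ka$, where $w=v_1+v_2$ is the projection of the next column. Then $\mathbf Q_k-\mathbf Q_{k+1}$ is the projection onto the span of $w$.

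Call a vector *long* if the fourth power of its norm exceeds $\eta$. From $\Phi_k\le2$ and $\|v\|\le1$ we get
$$\mathbb P(v\text{ not long})\le2\eta,\qquad\mathbb E[\|v\|^{-2};\,v\text{ long}]\le\mathbb E[\|v\|^{-4};\,v\text{ long}]\le2.$$
Also $\mathbb E\langle x,v\rangle^2\le\eta\|x\|^2$ for every fixed $x$.

Let $\mathcal E$ be the event that $v_1$ and $v_2$ are long and
$$|\langle v_1,v_2\rangle|\le\tfrac14\min\{\|v_1\|^2,\|v_2\|^2\}.$$
Markov's inequality in $v_1$ gives
$$\mathbb P\big(v_2\text{ long},\ |\langle v_1,v_2\rangle|>\tfrac14\|v_2\|^2\big)\le16\eta\,\mathbb E[\|v_2\|^{-2};\,v_2\text{ long}]\le32\eta.$$
By symmetry, $\mathbb P(\mathcal E^{\mathsf c})\le4\eta+64\eta=68\eta$.

On $\mathcal E$ we have $\|w\|\ge\max\{\|v_1\|,\|v_2\|\}$. Therefore, for a unit vector $y$,
$$\psi(y):=\frac{\langle y,w\rangle^2}{\|w\|^2}\le\frac{2\langle y,v_1\rangle^2}{\|v_2\|^2}+\frac{2\langle y,v_2\rangle^2}{\|v_1\|^2},\qquad\mathbb E[\psi(y);\mathcal E]\le8\eta.\tag{8}$$
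Adding $\mathbb P(\mathcal E^{\mathsf c})$ proves the first claim.

For the second claim, $\Phi_{k+1}-\Phi_k$ is the average over $v_0$ of
$$\Delta=\varphi(\mathbf Q_{k+1}v_0)-\varphi(v_0).$$
If $v_0$ is not long, then $\Delta=0$. So assume that $v_0$ is long and that $\mathcal E$ holds. Put $y=v_0/\|v_0\|$, $\psi=\psi(y)$ and $w_\perp=w-\langle y,w\rangle y$. Then
$$\|\mathbf Q_{k+1}v_0\|^2=\|v_0\|^2(1-\psi)=\|v_0\|^2\,\frac{\|w_\perp\|^2}{\|w\|^2}.$$

*Case 1: $\psi\le\frac12$.* Here $\Delta\le\|v_0\|^{-4}\big((1-\psi)^{-2}-1\big)\le6\psi\|v_0\|^{-4}$. By (8), this case contributes at most $96\eta$ to $\mathbb E[\Delta;\mathcal E]$.

In the remaining cases $\psi>\frac12$. At the cost of a factor two, we assume $|\langle y,v_1\rangle|\ge|\langle y,v_2\rangle|$. Then $|\langle y,w\rangle|\le2|\langle y,v_1\rangle|$ and $\|w\|^2\le8\langle y,v_1\rangle^2$.

*Case 2: $\|w_\perp\|\ge\|v_2\|/2$.* Using $|\langle y,v_1\rangle|\le1$,
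$$\Delta\le\frac{\|w\|^4}{\|v_0\|^4\|w_\perp\|^4}\le\frac{1024\,\langle y,v_1\rangle^2}{\|v_0\|^4\|v_2\|^4}.$$
Average over $v_1$ first, and then over long $v_0$ and $v_2$. The contribution is at most $4096\eta$.

*Case 3: $\|w_\perp\|<\|v_2\|/2$.* On $\mathcal E$,
$$\tfrac34\|v_2\|^2\le\langle v_2,w\rangle=\langle y,v_2\rangle\langle y,w\rangle+\langle v_2,w_\perp\rangle\le2|\langle y,v_1\rangle\langle y,v_2\rangle|+\tfrac12\|v_2\|^2.$$
Hence $|\langle y,v_1\rangle\langle y,v_2\rangle|\ge\|v_2\|^2/8$, and
$$\Delta\le\frac1\eta\le\frac{64\,\langle y,v_1\rangle^2\langle y,v_2\rangle^2}{\eta\,\|v_2\|^4}.$$
The average of the right side over $v_1$ is at most
$$\frac{64\,\langle v_0,v_2\rangle^2}{\|v_0\|^2\|v_2\|^4}\le64\,\langle v_0,v_2\rangle^2\big(\|v_0\|^{-6}+\|v_2\|^{-6}\big).$$
We have $\mathbb E[\langle v_0,v_2\rangle^2\|v_0\|^{-6};\,v_0\text{ long}]\le2\eta$, and the same holds with the roles exchanged. The contribution is at most $256\eta$.

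In total, $\mathbb E[\Delta;\mathcal E]\le96\eta+2(4096+256)\eta=8800\eta$. Outside $\mathcal E$ we bound the minimum by one, which adds $68\eta$. ∎

**The largest eigenvalue.** If $\Phi_\tau>2$, then the increments up to the first crossing of the level $2$ sum to more than one. Therefore
$$1_{\{\Phi_\tau>2\}}\le\sum_{k<\tau}1_{\{\Phi_k\le2\}}\min\{1,\Phi_{k+1}-\Phi_k\}.$$
For every unit vector $y$, we also have
$$y^\top(\mathbf I-\mathbf Q_\tau)y\le1_{\{\Phi_\tau>2\}}+\sum_{k<\tau}1_{\{\Phi_k\le2\}}\,y^\top(\mathbf Q_k-\mathbf Q_{k+1})y.$$
Taking expectations and applying Lemma 4 gives $\theta\le8944\,\tau\eta\le9000\,pL$.

**The complexity.** Inequality (5) holds with $2+pL$ in place of $1+pL$. Its right side is then at most $3$ if $pL\ge1$, and at most $3\cdot9000$ otherwise. ∎
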